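\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}
\newcommand{\goes}{\rightsquigarrow}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Truncation maps and minimal width]
{Truncation maps and independence of the minimal width of deep networks from the activation function}
\author{Claude}
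\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we prove that the minimal width at which deep networks uniformly approximate all continuous maps $[0,1]^n\to\R^m$ is the same for all continuous, monotone, piecewise $C^2$, non-affine activation functions. It equals a topological quantity $w(n,m)$ introduced by Hwang, whose theorem gives equality for leaky ReLU but leaves a gap of one neuron for ReLU and of two neurons in general. In particular, ReLU, sigmoid and $\tanh$ networks have minimal width $\max\{2n+1,m\}$ whenever $m\geq2n$. Our main step is to show that ReLU networks of width $Q\geq n+2$ approximate every smooth embedding of the $n$-cube into $\R^Q$; this fails for $Q=n+1$. The construction uses the description of hidden layers as {\em truncation maps}, due to Chen and Mu\~noz Ewald. Moreover, we show that every activation function of the above regularity, monotone or not, approximates ReLU with networks of width one.
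\end{abstract}

\maketitle

\section{Introduction}

A deep network whose hidden layers are too narrow cannot approximate all continuous maps $[0,1]^n\to\R^m$, however many layers it has. The smallest sufficient width is one of the basic invariants of the architecture. For approximation in $L^p$, it is known for large classes of activation functions, \cite{PYLS,KMP,SKHP}. For uniform approximation, topological obstructions appear, and the minimal width $w_\sigma(n,m)$ associated to an activation function $\sigma$ is much less well understood. Hanin and Sellke \cite{HS} proved that $n+1\leq w_{\relu}(n,m)\leq n+m$, and Kidger and Lyons \cite{KL} obtained $w_\sigma(n,m)\leq n+m+2$ for general $\sigma$, with $n+m+1$ in the non-polynomial case. For lower bounds, see \cite{Joh,PYLS,KMP,RCG} and the recent work of Chu and Weinkove \cite{CW}.

The structural result closest to ours is due to Hwang \cite{Hw}; see also \cite{LDJC}. Let $w(n,m)$ be the smallest $Q$ such that every continuous map $[0,1]^n\to\R^m$ is a uniform limit of projections of smooth embeddings into $\R^Q$. For increasing non-affine $\sigma$ satisfying a mild regularity condition, Hwang proved that
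\begin{equation}\label{eq-Hwang}
 w(n,m)\leq w_\sigma(n,m)\leq w(n,m)+\alpha(\sigma)\,,
\end{equation}
where $\alpha=0$ for leaky ReLU with adjustable slopes, $\alpha=1$ for ReLU, and $\alpha=2$ otherwise. The resulting bound $\max\{2n+1,m\}$ for leaky ReLU was extended to ELU and SELU in \cite{YZZ}, and approximation in the $C^1$ topology is treated in \cite{Hw2}. To our knowledge, it has remained open whether ReLU ever needs the additional neuron in \eqref{eq-Hwang}. Even for curves in $\R^3$, the known bounds allow both $w_{\relu}(1,3)=3$ and $w_{\relu}(1,3)=4$.

Our goal is to close this gap. We prove that
\[
 w_\sigma(n,m)=w(n,m)\qquad\text{for all }n,m\geq1
\]
for ReLU, and for every other continuous, monotone, piecewise $C^2$, non-affine $\sigma$. The upper bound does not require monotonicity. It lowers the explicit upper bounds of \cite{HS,Hw} for ReLU whenever $m\geq n+2$, and gives the exact minimal width for all $m\geq2n$.

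The proof of \eqref{eq-Hwang} proceeds by approximating arbitrary diffeomorphisms of $\R^Q$, which ReLU networks of width $Q$ cannot do. We start instead from the idea of Chen and Mu\~noz Ewald \cite{CE} that ReLU layers of equal width act on one fixed space as {\em truncation maps}. They place a cone so that its truncation map collapses one exposed cluster of training inputs and fixes all others, and they repeat this cluster by cluster. We apply the same principle to small pieces of an $n$-dimensional sheet in $\R^Q$. Truncations which are very shallow and very oblique displace an exposed piece by a prescribed amount, with arbitrarily little collapse. In codimension at least two, a piece hidden below other parts of the sheet can be uncovered, displaced, and covered again. This allows us to build any embedding from the bottom up. Related constructions which cut off small parts of a convex region one at a time appear in \cite{HS} and \cite{VLL}; both concern graphs of functions, where no sheet lies above another.

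To pass to other activation functions, we show that ReLU is a limit of $\sigma$-networks of width one. This is known for functions that resemble ReLU, such as softplus or GELU, while the general simulation theorem of \cite{ZLZ} multiplies the width by three. Networks of width one were used in \cite{SKHP} to approximate the step function, which suffices for the $L^p$ problem.

We are concerned with the width only, and give no bounds on the depth. The numerical value of $w(n,m)$ outside the ranges listed in Corollary \ref{cor-values} is a question in topology which we do not address.

\section{Definition of the Model and Main Results}

In this section, we define the networks under consideration and state our results. Throughout, $K:=[0,1]^n$ with $n\geq1$, and closures and density refer to the uniform norm on $K$. By rescaling and Tietze's theorem, density on $K$ is equivalent to density on every compact subset of $\R^n$.

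\subsection{Networks}
Let $\sigma:\R\to\R$ be continuous, acting on vectors componentwise. A {\em $\sigma$-network of width $Q$} with $L\geq1$ hidden layers is a map $x^{(0)}\mapsto W_{L+1}x^{(L)}+b_{L+1}$ from $\R^n$ to $\R^m$, where
\[
 x^{(\ell)}=\sigma(W_\ell\,x^{(\ell-1)}+b_\ell)\in\R^Q\,,\qquad\ell=1,\dots,L\,.
\]
Narrower layers are included by setting weights to zero. We denote by $\cN^\sigma_Q(n,m)$ the set of restrictions to $K$ of all such networks, with $L$ arbitrary, and define
\[
 w_\sigma(n,m):=\inf\big\{Q\,\big|\,\cN^\sigma_Q(n,m)\text{ is dense in }C(K,\R^m)\big\}\,.
\]
We write $\relu(t)=t_+=\max\{0,t\}$.

\begin{definition}\label{def-adm}
We call $\sigma$ {\em admissible} if it is continuous and not affine, and if there is a locally finite set $Z\subset\R$ such that $\sigma$ is $C^2$ on $\R\setminus Z$ and $\sigma'$ has finite one-sided limits at every point of $Z$.
\end{definition}

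Monotone examples are ReLU, leaky ReLU, the sigmoid, $\tanh$, hard $\tanh$, softsign, softplus and ELU. Non-monotone examples are GELU, SiLU, $\sin t$, $|t|$ and $t^2$.

\subsection{Embeddings}
A map on $K$ is {\em smooth} if it extends smoothly to a neighborhood of $K$. An {\em embedding} is an injective smooth map whose differential is everywhere injective. For $Q\geq m$, let $\pi:\R^Q\to\R^m$ be the projection onto the first $m$ coordinates, and let
\begin{align*}
 \cE_Q(n,m)&:=\big\{\pi\circ E\,\big|\,E:K\to\R^Q\text{ is an embedding}\big\}\,,\\
 w(n,m)&:=\min\big\{Q\geq m\,\big|\,\cE_Q(n,m)\text{ is dense in }C(K,\R^m)\big\}\,.
\end{align*}
This is the quantity in \eqref{eq-Hwang}. (In \cite{Hw}, the closure is taken before projecting. This makes no difference, since the discarded coordinates can be scaled towards zero.) Graphs of smooth maps are embeddings, and by Whitney's theorem, embeddings are dense in $C(K,\R^Q)$ for $Q\geq2n+1$. Hence,
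\begin{equation}\label{eq-w-upper}
 w(n,m)\leq\min\big\{n+m\,,\,\max\{2n+1,m\}\big\}\,.
\end{equation}

\subsection{Truncation maps}
For $W\in GL(Q)$ and $b\in\R^Q$, the truncation map of \cite{CE} is
\[
 \tau_{W,b}(z)=W^{-1}\big(\relu(Wz+b)-b\big)\,.
\]
It retracts $\R^Q$ onto a simplicial cone. We will use one face of the cone at a time.

\begin{definition}
Let $h:\R^Q\to\R$ be affine with linear part $\lambda$, and let $u\in\R^Q$ satisfy $\lambda(u)=1$. The associated {\em half-space truncation} is
\[
 T_{h,u}(z):=z-h(z)_+\,u\,.
\]
We denote by $\cT$ the set of finite compositions of half-space truncations of $\R^Q$, including the identity.
\end{definition}

Thus, $T_{h,u}$ fixes $\{h\leq0\}$, and projects every other point along $u$ to $\{h=0\}$. The following is a version of \cite[Proposition 2.2]{CE}.

\begin{proposition}\label{prop-normal}
The maps $T\circ\Lambda|_K$, where $T\in\cT$ and $\Lambda:\R^n\to\R^Q$ is affine, form a dense subset of $\cN^{\relu}_Q(n,Q)$.
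\end{proposition}

\subsection{Main results}
Our first theorem states that truncations suffice to deform a flat cube into any embedded one, provided that the codimension is at least two.

\begin{theorem}\label{thm-emb}
Let $Q\geq n+2$. Then, every embedding $K\to\R^Q$ is a uniform limit of ReLU networks of width $Q$.
\end{theorem}

The second theorem shows that, at every width, ReLU is the least expressive of the admissible activation functions.

\begin{theorem}\label{thm-one}
Let $\sigma$ be admissible. Then, $\relu$ is a locally uniform limit on $\R$ of $\sigma$-networks of width one. Consequently, for all $n,m,Q\geq1$,
\[
 \overline{\cN^{\relu}_Q(n,m)}\subset\overline{\cN^{\sigma}_Q(n,m)}\,.
\]
\end{theorem}

From these, we deduce that the term $\alpha(\sigma)$ in \eqref{eq-Hwang} can be removed.

\begin{theorem}\label{thm-width}
Let $\sigma$ be admissible, and $n,m\geq1$. Then, $w_\sigma(n,m)\leq w(n,m)$. If, in addition, $\sigma$ is monotone, then
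\[
 w_\sigma(n,m)=w(n,m)\,,
\]
and
\begin{equation}\label{eq-closures}
 \overline{\cN^\sigma_Q(n,m)}=\overline{\cE_Q(n,m)}
 \qquad\text{for all }Q\geq\max\{n+2,m\}\,.
\end{equation}
\end{theorem}

We note that \eqref{eq-closures} also identifies the approximable maps at widths for which the networks are not universal.

\begin{corollary}\label{cor-values}
For every admissible $\sigma$,
\[
 w_\sigma(n,m)\leq\min\big\{n+m\,,\,\max\{2n+1,m\}\big\}\,.
\]
For monotone admissible $\sigma$, equality holds in each of the following cases: $m\geq2n$; $m\leq2$; $m\leq n$ with $n\in\{2,3,4,7,8\}$.
\end{corollary}

In particular, $w_{\relu}(1,3)=3$, and $w_{\relu}(n,2n)=w_{\relu}(n,2n+1)=2n+1$ for all $n$. For scalar outputs, sigmoid and $\tanh$ networks have minimal width $n+1$. The lower bounds for $m=2n$ and for the five special values of $n$ are taken from \cite{KMP} and \cite{CW}, respectively.

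Finally, the condition on the codimension in Theorem \ref{thm-emb} is sharp.

\begin{theorem}\label{thm-sharp}
For every $n\geq1$, there is an embedding $K\to\R^{n+1}$ which is not a uniform limit of ReLU networks of width $n+1$.
\end{theorem}

Leaky ReLU networks of width $n+1$ do approximate all such embeddings, \cite{Hw}. Hence, at width $n+1$ the set of approximable maps depends on the monotone activation function, although the minimal width does not.

\section{Proof of Proposition \ref{prop-normal}}

Let $r_i:\R^Q\to\R^Q$ apply $\relu$ to the $i$-th coordinate only. This is the half-space truncation with $h(z)=-z_i$ and $u=-e_i$, and $\relu=r_1\circ\dots\circ r_Q$. Moreover, conjugation by an invertible affine map takes half-space truncations to half-space truncations.

Given $T_{h,u}$, let $\lambda_2,\dots,\lambda_Q$ be a basis of the linear functionals that vanish on $u$, and define
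\[
 Wz+b:=\big(-h(z),\,\lambda_2(z)+C,\,\dots,\,\lambda_Q(z)+C\big)\,.
\]
Then, $W\in GL(Q)$. On a given compact set, the last $Q-1$ entries are positive if $C$ is large, and then $T_{h,u}=\tau_{W,b}$ on this set, because $-h+h_+=(-h)_+$. Applying this to each factor of $T\in\cT$, and merging adjacent affine maps, we find that $T\circ\Lambda|_K\in\cN_Q^{\relu}(n,Q)$. If $T$ is the identity, we use one truncation that fixes $\Lambda(K)$.

Conversely, after an arbitrarily small perturbation of a network in $\cN_Q^{\relu}(n,Q)$, the matrices $W_2,\dots,W_{L+1}$ are invertible. We move each of the corresponding affine maps $B$ to the right, using $B\circ T=(B\circ T\circ B^{-1})\circ B$. This brings the network into the form $T\circ\Lambda$. \qed

\section{Proof of Theorem \ref{thm-emb}}

We fix $Q\geq n+2$, and write $\R^Q=\R^{Q-1}\times\R$. The vector $e:=e_Q$ is called vertical, and $\R^{Q-1}$ is identified with the horizontal subspace $\R^{Q-1}\times\{0\}$. Supports and neighborhoods of points of $K$ are taken relative to $K$.

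For $F,G\in C(K,\R^Q)$, we write
\[
 F\goes G\quad\text{if}\quad G\in\overline{\{T\circ F\,|\,T\in\cT\}}\,.
\]
This relation is transitive, because every $T\in\cT$ is Lipschitz. By Proposition \ref{prop-normal}, the closed set
\[
 \cR:=\overline{\cN^{\relu}_Q(n,Q)}
\]
contains all affine maps, and $F\in\cR$, $F\goes G$ imply $G\in\cR$.

We first determine some displacements that truncations can produce. We then use them to construct a copy of the given embedding which is pressed flat against a paraboloid. Finally, we raise this copy in small steps, and leave each point behind when it reaches its target height.

\subsection{Displacement of exposed points}
The basic mechanism is the following.

\begin{lemma}\label{lm-shave}
Let $F\in C(K,\R^Q)$, $g\in C(K,\R)$, $v\in\R^Q$ and $c>0$. Assume that for every $k\in\supp g$, there is a linear functional $\lambda_k$ with
\[
 \lambda_k(e)=1\,,\quad\lambda_k(v)=0\,,\quad
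 \lambda_k(F(x)-F(k))\leq-c\,|x-k|^2\quad\forall x\in K\,.
\]
Then, $F\goes F+gv$.
\end{lemma}

\begin{proof}
Let $0<\eps<1$. By compactness, there are $k_1,\dots,k_N\in\supp g$ such that every $x\in\supp g$ satisfies $\lambda_{k_i}(F(x)-F(k_i))>-\eps^2$ for some $i$. We define
\[
 h_i(z):=\lambda_{k_i}(z-F(k_i))+\eps\,,\qquad
 u_i:=e-\eps^{-1}g(k_i)\,v\,,
\]
and note that $\lambda_{k_i}(u_i)=1$. Fix $x\in K$. Let $z_0:=F(x)$ and $t_0:=0$, and recursively,
\[
 z_i:=T_{h_i,u_i}(z_{i-1})\,,\qquad t_i:=\max\{t_{i-1},h_i(F(x))\}\,.
\]
Then,
\[
 z_i=F(x)-t_i\,e+\eps^{-1}\sum_{j\leq i}(t_j-t_{j-1})\,g(k_j)\,v\,.
\]
Indeed, if this holds for $i-1$, then $h_i(z_{i-1})=h_i(F(x))-t_{i-1}$, whose positive part is $t_i-t_{i-1}$.

We have $0\leq t_N\leq\eps$, and $t_N\geq\eps-\eps^2$ if $g(x)\neq0$. Moreover, $t_j>t_{j-1}$ implies $h_j(F(x))>0$, and hence $|x-k_j|<\sqrt{\eps/c}$. With $\omega$ denoting the modulus of continuity of $g$, it follows that
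\[
 |z_N-F(x)-g(x)v|\leq\eps+\big(\omega(\sqrt{\eps/c})+\eps\|g\|_\infty\big)|v|\,.
\]
The right hand side is independent of $x$, and tends to zero with $\eps$.
\end{proof}

\subsection{Displacement of peaks}
Lemma \ref{lm-shave} only moves points parallel to supporting hyperplanes. In codimension at least two, these hyperplanes can be tilted, and all directions become available.

\begin{definition}
Let $A:K\to\R^Q$ be smooth. A point $k\in K$ is a {\em peak} of $A$, with {\em peak functional} $\lambda\in(\R^Q)^*$, if the following hold: $dA(k)$ is injective; $\lambda(e)=1$; the function $\lambda\circ A$ has zero gradient and negative definite Hessian at $k$; and $\lambda(A(x))<\lambda(A(k))$ for all $x\in K\setminus\{k\}$.
\end{definition}

\begin{lemma}\label{lm-basis}
Let $k_0$ be a peak of $A_0$. Then, there are a basis $v_1,\dots,v_Q$ of $\R^Q$ with $v_1+v_2=e$, an open neighborhood $U$ of $k_0$, a $C^2$-neighborhood $\cU$ of $A_0$, and $c>0$, with the following property. For all $A\in\cU$, $k\in U$ and $i\in\{1,\dots,Q\}$, there is a linear functional $\lambda$ with $\lambda(e)=1$, $\lambda(v_i)=0$, and
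\begin{equation}\label{eq-quad}
 \lambda(A(x)-A(k))\leq-c\,|x-k|^2\quad\forall x\in K\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_0$ be any peak functional at $k_0$. We first show that \eqref{eq-quad} holds, with a uniform $c>0$, for all $(A,k,\lambda)$ near $(A_0,k_0,\lambda_0)$ that satisfy $\lambda\circ dA(k)=0$. For a small fixed $r>0$, the Hessian of $\lambda\circ A$ is uniformly negative definite on the convex set $\{x\in K\,|\,|x-k_0|\leq r\}$, and there, \eqref{eq-quad} follows from Taylor's formula. For $|x-k_0|\geq r$, the function $\lambda_0(A_0(x)-A_0(k_0))$ is bounded above by a negative constant. This persists under small perturbations, and yields \eqref{eq-quad} since $|x-k|^2\leq n$.

Let $V:=\ran dA_0(k_0)$. The functionals that vanish on $V$ and equal $1$ on $e$ form an affine space of dimension $Q-n-1\geq1$. By the above, the peak functionals are a nonempty open subset of it. Let $\lambda_1\neq\lambda_2$ be two of them; they are linearly independent, because both equal $1$ on $e$. Choose $v_1$ with $\lambda_1(v_1)=0$ and $\lambda_2(v_1)=1$, and let $v_2:=e-v_1$, so that $\lambda_1(v_2)=1$ and $\lambda_2(v_2)=0$. Then, $v_1,v_2$ are independent elements of
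\[
 D:=(\ker\lambda_1\cup\ker\lambda_2)\setminus V\,.
\]
Since $V$ is a proper subspace of each of the two kernels, $D$ spans $\R^Q$. We complete $v_1,v_2$ to a basis contained in $D$.

Given $i$, let $j\in\{1,2\}$ be such that $\lambda_j(v_i)=0$. As $v_i\notin V$, the subspace $\ran dA(k)+\R v_i$ has dimension $n+1$ and depends continuously on $(A,k)$ near $(A_0,k_0)$. We project $\lambda_j$ orthogonally onto its annihilator, and normalize the result to take the value $1$ on $e$. The functional so obtained tends to $\lambda_j$ as $(A,k)\to(A_0,k_0)$. Hence, the first paragraph applies to it.
\end{proof}

To keep track of the points that have been left behind, we use a height function $\eta\in C(K,\R)$, and define
\[
 [A]_\eta:=A-(e\cdot A-\eta)_+\,e\,.
\]
That is, the vertical component $e\cdot A$ is replaced by $\min\{e\cdot A,\eta\}$. This is only a notation; we do not claim that $A\goes[A]_\eta$.

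\begin{lemma}\label{lm-local}
Let $k_0$ be a peak of $A_0$. Then, there are an open neighborhood $U$ of $k_0$ and $\rho>0$ with the following property. Let $\eta\in C(K,\R)$, and let $A,G$ be smooth, with $\|A-A_0\|_{C^2}<\rho$, $\|G\|_{C^2}<\rho$ and $\supp G\subset U$. Assume that either
\begin{enumerate}
\item[(a)] $e\cdot A\leq\eta$ and $e\cdot(A+G)\leq\eta$ on $\supp G$, or
\item[(b)] $G=b\,e$ for a function $b\geq0$.
\end{enumerate}
Then, $[A]_\eta\goes[A+G]_\eta$.
\end{lemma}

\begin{proof}
We take $v_i$, $U$ and $\cU$ from Lemma \ref{lm-basis}.

(a) Write $G=\sum_ig_iv_i$, and let
\[
 A^j:=A+\sum_{i\leq j}g_iv_i\,,\qquad F^j:=[A]_\eta+\sum_{i\leq j}g_iv_i\,.
\]
For small $\rho$, all $A^j$ lie in $\cU$. The difference $A^j-F^j$ is a non-negative multiple of $e$, and vanishes on $\supp G$. For $k\in\supp g_j$, let $\lambda$ be the functional that Lemma \ref{lm-basis} provides for $A^{j-1}$, $k$ and $v_j$. Then,
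\begin{equation}\label{eq-dominate}
 \lambda(F^{j-1}(x)-F^{j-1}(k))\leq\lambda(A^{j-1}(x)-A^{j-1}(k))\leq-c\,|x-k|^2
\end{equation}
for all $x\in K$. Hence, $F^{j-1}\goes F^j$ by Lemma \ref{lm-shave}. Finally, $F^0=[A]_\eta$ and $F^Q=[A]_\eta+G=[A+G]_\eta$.

(b) In this case, $[A+G]_\eta=[A]_\eta+g\,e$, where $g:=\min\{b,(\eta-e\cdot A)_+\}$. We approximate the vertical displacement by a zigzag in the directions $v_1$ and $v_2$. Given an integer $N\geq1$, define
\[
 g_j:=\min\Big\{g,\frac{jb}{2N}\Big\}-\min\Big\{g,\frac{(j-1)b}{2N}\Big\}\,,\qquad j=1,\dots,2N\,.
\]
These continuous functions have sum $g$, and satisfy $\frac b{2N}\geq g_1\geq\dots\geq g_{2N}\geq0$. Let $v_{(j)}:=v_1$ for odd $j$ and $v_{(j)}:=v_2$ for even $j$, and put
\[
 A^j:=A+\frac bN\sum_{i\leq j}v_{(i)}\,,\qquad
 F^j:=[A]_\eta+2\sum_{i\leq j}g_i\,v_{(i)}\,.
\]
Each $A^j$ equals $A+b(sv_1+s'v_2)$ with constants $s,s'\in[0,1]$. Therefore, it lies in $\cU$ if $\rho$ is small, independently of $N$.

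Since $e=v_1+v_2$, the difference $A^{j-1}-F^{j-1}$ is at every point a non-negative combination of $v_1$ and $v_2$. Where $g_j>0$, we have $\eta>e\cdot A$, and $g_i=\frac b{2N}$ for all $i<j$. Hence, by continuity, this difference vanishes on $\supp g_j$. For $k\in\supp g_j$, let $\lambda$ be the functional that Lemma \ref{lm-basis} provides for $A^{j-1}$, $k$ and $v_{(j)}$. It vanishes on one of $v_1,v_2$, and thus equals $1$ on the other. Therefore, \eqref{eq-dominate} holds again, and $F^{j-1}\goes F^j$.

We conclude that $[A]_\eta\goes F^{2N}$, where
\[
 F^{2N}=[A]_\eta+g\,e+(g_1-g_2+g_3-\dots-g_{2N})(v_1-v_2)\,.
\]
The alternating sum lies between $0$ and $\frac b{2N}$. The claim follows as $N\to\infty$.
\end{proof}

\begin{lemma}\label{lm-path}
Let $A_s:K\to\R^Q$, $s\in[0,1]$, be smooth maps which depend continuously on $s$ in the $C^2$ norm, and are independent of $s$ outside a compact set $S\subset K$. Assume that every point of $S$ is a peak of every $A_s$. Let $\eta\in C(K,\R)$, and assume that either
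\begin{enumerate}
\item[(a)] $e\cdot A_s\leq\eta$ on $S$ for all $s$, or
\item[(b)] $A_s=A_0+s\,b\,e$ for a function $b\geq0$.
\end{enumerate}
Then, $[A_0]_\eta\goes[A_1]_\eta$.
\end{lemma}

\begin{proof}
Fix $s_0\in[0,1]$. We cover $S$ by finitely many neighborhoods $U_1,\dots,U_J$ obtained from Lemma \ref{lm-local} for $A_{s_0}$. Choose smooth $\chi_j\geq0$, supported in $U_j$, whose sum is $1$ on $S$. For $s<s'$, we pass from $A_s$ to $A_{s'}$ by adding the maps $\chi_j(A_{s'}-A_s)$ one at a time. If $s,s'$ are close enough to $s_0$, then every step satisfies the smallness conditions of Lemma \ref{lm-local}. It also satisfies the respective condition (a) or (b) of that lemma; for (a), note that on $S$, the intermediate maps are pointwise convex combinations of $A_s$ and $A_{s'}$.

Hence, $[A_s]_\eta\goes[A_{s'}]_\eta$ for all $s<s'$ in a neighborhood of $s_0$. The claim follows from compactness of $[0,1]$ and transitivity.
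\end{proof}

\subsection{Visible points}
Next, we give a criterion for peaks which does not refer to convexity.

\begin{definition}
Let $E=(p,a):K\to\R^{Q-1}\times\R$ be smooth. A point $k\in K$ is {\em visible} for $E$ if $dp(k)$ is injective, and $a(x)<a(k)$ for all $x\neq k$ with $p(x)=p(k)$.

Two smooth maps $E,E'$ are joined by a {\em visible move} if every point of $\supp(E'-E)$ is visible for $(1-s)E+sE'$, for all $s\in[0,1]$.
\end{definition}

\begin{lemma}\label{lm-open}
Let $k_0$ be visible for $E_0=(p_0,a_0)$. Then, there is $c>0$ such that for all $E=(p,a)$ which are $C^1$-close to $E_0$, all $k$ close to $k_0$, and all $x\in K$,
\begin{equation}\label{eq-alt}
 |p(x)-p(k)|\geq c\,|x-k|\qquad\text{or}\qquad a(x)\leq a(k)-c\,.
\end{equation}
In particular, visibility is an open condition on $(E,k)$, with the $C^1$ topology on $E$.
\end{lemma}

\begin{proof}
Let $3c_1>0$ be the smallest singular value of $dp_0(k_0)$. For a small fixed $r>0$, and $E$ close to $E_0$, we have $\|dp-dp_0(k_0)\|\leq2c_1$ on the convex set $\{x\in K\,|\,|x-k_0|\leq r\}$. For $x,k$ in this set, $dp(k)$ is injective, and $|p(x)-p(k)|\geq c_1|x-k|$. For $|x-k_0|\geq r$, the continuous function $\max\{|p_0(x)-p_0(k_0)|,\,a_0(k_0)-a_0(x)\}$ has a positive lower bound. This persists for $(E,k)$ close to $(E_0,k_0)$, and gives \eqref{eq-alt}.
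\end{proof}

For $\delta>0$, we define the flattening map
\[
 \Psi_\delta:\R^{Q-1}\times\R\to\R^{Q-1}\times\R\,,\qquad(y,t)\mapsto(y,\,\delta t-|y|^2)\,.
\]

\begin{lemma}\label{lm-flat}
Let $E,E'$ be joined by a visible move, and let $E_s:=(1-s)E+sE'$. If $\delta>0$ is sufficiently small, then every point of $S:=\supp(E'-E)$ is a peak of $\Psi_\delta\circ E_s+te$, for all $s\in[0,1]$ and $t\in\R$.
\end{lemma}

\begin{proof}
Translations preserve peaks, so we may take $t=0$. Let $(s,k)\in[0,1]\times S$, and write $E_s=(p,a)$ and $A=\Psi_\delta\circ E_s$. By compactness, \eqref{eq-alt} holds with $c$ independent of $(s,k)$, and the smallest singular value of $dp(k)$ has a uniform positive lower bound. All constants below are independent of $s$, $k$ and $\delta$.

Let $\xi\in\R^{Q-1}$ be the solution of minimal norm of $dp(k)^T\xi=\nabla a(k)$, and let
\[
 R(x):=a(x)-a(k)-\xi\cdot(p(x)-p(k))\,.
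\]
Then, $R$ and its gradient vanish at $k$. For some $C>0$, both $|\xi|$ and the Hessian of $R$ are bounded by $C$, and $|R(x)|\leq C|x-k|^2$. The functional $\lambda(y,t):=t+(2p(k)-\delta\xi)\cdot y$ satisfies $\lambda(e)=1$, and
\begin{equation}\label{eq-parab}
 \lambda(A(x)-A(k))=\delta R(x)-|p(x)-p(k)|^2\,.
\end{equation}
At $x=k$, the right hand side has zero gradient, and its Hessian $-2\,dp(k)^Tdp(k)+O(\delta)$ is negative definite for small $\delta$.

It remains to show that \eqref{eq-parab} is negative for $x\neq k$. This is clear if $R(x)<0$. If $R(x)\geq0$, then the second alternative in \eqref{eq-alt} implies $C|p(x)-p(k)|\geq c$. Thus, under either alternative, $|p(x)-p(k)|\geq c'|x-k|$ for a constant $c'>0$. Hence, \eqref{eq-parab} is negative as soon as $\delta C<(c')^2$.
\end{proof}

\subsection{Uncovering hidden points}
Following \cite{RS}, we call an embedding $E=(p,a)$ {\em compressible} if $dp$ is everywhere injective. For such an embedding, any point can be made visible by pushing aside the sheets above it, beginning with the highest.

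\begin{lemma}\label{lm-uncover}
Let $E=(p,a)$ be a compressible embedding, and $k\in K$. Then, there are an open neighborhood $U$ of $k$, constants $\rho,\gamma>0$, and smooth horizontal maps $G_1,\dots,G_r:K\to\R^{Q-1}$, $r\geq0$, with pairwise disjoint supports, such that:
\begin{enumerate}
\item[(i)] $a(x')\geq a(x)+\gamma$ for all $x\in U$ and $x'\in\bigcup_i\supp G_i$.
\item[(ii)] $|p+sG_i|^2\geq|p|^2-\frac\gamma2$ on $K$, for all $i$ and $s\in[0,1]$.
\item[(iii)] Let $E',E''$ be smooth maps at $C^1$-distance less than $\rho$ from $E$, such that $\supp(E''-E')\subset U$. With $H_i:=G_1+\dots+G_i$, consecutive terms of
\begin{equation}\label{eq-chain}
 E',\;E'+H_1,\;\dots,\;E'+H_r,\;E''+H_r,\;\dots,\;E''+H_1,\;E''
\end{equation}
are joined by visible moves. (For $r=0$, the sequence is $E',E''$.)
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p$ is locally injective and $K$ is compact, the fiber $\Phi:=p^{-1}(p(k))$ is finite. Since $E$ is injective, $a$ takes distinct values on it. Let $k_1,\dots,k_r$ be the points of $\Phi$ above $k$, ordered so that $a(k_1)>\dots>a(k_r)>a(k)$. Choose disjoint open neighborhoods $V_1,\dots,V_r,V$ of $k_1,\dots,k_r,k$, each containing only one point of $\Phi$. We take them so small that for some $\gamma>0$, we have $a(x')\geq a(x)+\gamma$ for all $x\in V$ and $x'\in\bigcup_iV_i$.

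We construct $G_i$ recursively, with support in $V_i$, such that the maps $E_i:=E+H_i=(p_i,a)$, with $E_0:=E$, satisfy
\begin{equation}\label{eq-fiber}
 p_i^{-1}(p(k))=\Phi\setminus\{k_1,\dots,k_i\}\,.
\end{equation}
Assume that this has been done up to $i-1$. Then, $E_{i-1}=E$ on $V_i$, and $k_i$ is visible for $E_{i-1}$. By Lemma \ref{lm-open}, there is a smooth $\chi\geq0$, with $\chi(k_i)=1$ and $\supp\chi\subset V_i$, such that all points of $\supp\chi$ are visible for all maps in a $C^1$-neighborhood of $E_{i-1}$. Because $n<Q-1$, the set
\[
 \Big\{\frac{p(k)-p(x)}{\chi(x)}\,\Big|\,x\in K,\ \chi(x)>0\Big\}\subset\R^{Q-1}
\]
has measure zero. We pick $\nu$ outside of it, and let $G_i:=\chi\nu$. Then, $p_i(x)\neq p(k)$ wherever $\chi(x)>0$, which gives \eqref{eq-fiber}. For $|\nu|$ small enough, (ii) holds, and $E_{i-1}$, $E_i$ are joined by a visible move.

By \eqref{eq-fiber}, $k$ is visible for $E_r$. Using Lemma \ref{lm-open}, choose $U\subset V$ and $\rho>0$ so that all points of $U$ are visible for every map at $C^1$-distance less than $\rho$ from $E_r$. This yields (i), and the middle move in \eqref{eq-chain}. By Lemma \ref{lm-open} and compactness of $[0,1]\times\supp G_i$, we may decrease $\rho$ so that all points of $\supp G_i$ are visible for every map at $C^1$-distance less than $\rho$ from $E_{i-1}+sG_i$, for all $s\in[0,1]$. This yields the other moves.
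\end{proof}

\subsection{Construction of the flattened embedding}

\begin{lemma}\label{lm-start}
Let $E$ be a compressible embedding. Then, $\Psi_\delta\circ E\in\cR$ for all sufficiently small $\delta>0$.
\end{lemma}

\begin{proof}
We call two smooth maps equivalent if they are connected by a finite chain of visible moves. Every smooth map $E'$ which is sufficiently $C^1$-close to a given compressible embedding $E$ is equivalent to it. Indeed, cover $K$ by finitely many neighborhoods $U_j$ from Lemma \ref{lm-uncover}, and let $(\chi_j)$ be a subordinate smooth partition of unity. Then, part (iii) of that lemma applies to any two consecutive maps $E+(\chi_1+\dots+\chi_j)(E'-E)$, $j\geq0$.

We now use the standard contraction of an embedding to its linearization. Let
\[
 E_s(x):=E(0)+\frac{E(sx)-E(0)}s\quad(0<s\leq1)\,,\qquad
 E_0(x):=E(0)+dE(0)x\,.
\]
Since $dE_s(x)=dE(sx)$, this is a $C^1$-continuous path of compressible embeddings. The equivalence class of $E_s$ is locally constant in $s$, so $E_0$ is equivalent to $E_1=E$. For small $\delta$, Lemma \ref{lm-flat} applies to each of the finitely many moves involved. Lemma \ref{lm-path}(a), with $\eta$ a large constant, then gives $\Psi_\delta\circ E_0\goes\Psi_\delta\circ E$.

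It remains to show that $\Psi_\delta\circ E_0\in\cR$. The map $E_0=(p_0,a_0)$ is affine, and $p_0$ is injective, so that $a_0$ is an affine function of $p_0$. Hence, $\Psi_\delta\circ E_0=(p_0,\phi\circ p_0)$ for a concave quadratic function $\phi$ on $\R^{Q-1}$. On $p_0(K)$, this function is a uniform limit of minima of finitely many of its affine tangent functions $\ell_i$. We start from the affine map $(p_0,C)$ with $C\geq\max\phi$, and apply the half-space truncations $(y,t)\mapsto(y,\min\{t,\ell_i(y)\})$. This shows that $(p_0,C)\goes\Psi_\delta\circ E_0$.
\end{proof}

\subsection{Raising the flattened embedding}

\begin{lemma}\label{lm-raise}
Every compressible embedding belongs to $\cR$.
\end{lemma}

\begin{proof}
Let $F=(p,\eta)$ be a compressible embedding. Since $\cR$ is invariant under translations, we may assume that $\eta>0$. Let $a:=\eta+|p|^2>0$. Then, $E:=(p,a)$ is also a compressible embedding.

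We apply Lemma \ref{lm-uncover} to $E$, and select a finite cover $U_1,\dots,U_J$ of $K$, with associated constants $\rho_j,\gamma_j$ and horizontal maps $G_{j,i}$. Let $(\chi_j)$ be a subordinate smooth partition of unity. Choose $\beta\in(0,1]$ so small that all maps
\[
 E^j:=(p,a^j)\,,\qquad a^j:=a+\beta(\chi_1+\dots+\chi_j)\,,\qquad j=0,\dots,J\,,
\]
have $C^1$-distance less than $\min_j\rho_j$ from $E$. For each $j$, \eqref{eq-chain} is then a chain of visible moves from $E^{j-1}$ to $E^j$. We fix $\delta\in(0,1]$ so small that Lemma \ref{lm-flat} applies to all of these finitely many moves, that $\Psi_\delta\circ E\in\cR$, and that
\begin{equation}\label{eq-delta}
 \delta\,(\max a+1)\leq\tfrac12\min_j\gamma_j\,.
\end{equation}
For $t\geq0$, define
\[
 F^j_t:=[\Psi_\delta\circ E^j+te]_\eta=\big(p\,,\,\min\{\delta a^j+t,\,a\}-|p|^2\big)\,.
\]
We claim that
\begin{equation}\label{eq-step}
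 F^{j-1}_t\goes F^j_t\qquad\text{for all }t\geq0\text{ and }j=1,\dots,J\,.
\end{equation}

\noindent$\bullet$ Assume that $a\leq t$ on $U_j$. Then, both maps equal $F$ on $U_j$. They also agree outside of $U_j$, so there is nothing to prove.

\noindent$\bullet$ Assume that $a(x_0)>t$ for some $x_0\in U_j$. By Lemma \ref{lm-uncover}(i), we have $a\geq t+\gamma_j$ on every $\supp G_{j,i}$. That is, the sheets which need to be pushed aside have not yet reached their target height. We apply $\Psi_\delta(\cdot)+te$ to the chain from $E^{j-1}$ to $E^j$. By Lemma \ref{lm-flat}, each move becomes a path $A_s$ satisfying the peak hypothesis of Lemma \ref{lm-path}.

For a move that adds or removes $G_{j,i}$, we have $S=\supp G_{j,i}$. On this set, the vertical component of the path has the form $\delta a^{j'}+t-|p+sG_{j,i}|^2$, with $j'\in\{j-1,j\}$ and $s\in[0,1]$. By \eqref{eq-delta} and Lemma \ref{lm-uncover}(ii), it is at most
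\[
 \frac{\gamma_j}2+t-|p|^2+\frac{\gamma_j}2\leq a-|p|^2=\eta\,.
\]
Thus, Lemma \ref{lm-path}(a) applies. For the middle move, $A_s=A_0+s\,\delta\beta\chi_j\,e$, and Lemma \ref{lm-path}(b) applies. By transitivity, we obtain \eqref{eq-step}.

Since $a^J=a+\beta$, we have $F^J_t=F^0_{t+\delta\beta}$. Iterating \eqref{eq-step}, we find that $F^0_0\goes F^0_{N\delta\beta}$ for every integer $N\geq1$. Now, $F^0_0=\Psi_\delta\circ E\in\cR$, because $\delta a\leq a$, while $F^0_t=F$ for $t\geq\max a$. Hence, $F\in\cR$.
\end{proof}

\subsection{Conclusion of the proof}
Since $\cR$ is closed, it remains to approximate an arbitrary embedding uniformly by compressible ones. We use the local compression theorem of Rourke and Sanderson, \cite[Theorems 2.1 and 4.4]{RS}, in the following form.

\smallskip
{\em Let $\Sigma$ be a closed smooth $n$-manifold embedded in $\R^q\times\R$, where $q\geq n+1$, and assume that there is a smooth vector field along $\Sigma$ which is nowhere tangent to it. Then, for every $\eps>0$, there is an isotopy moving each point by less than $\eps$ which takes $\Sigma$ to an embedding whose projection to $\R^q$ is an immersion.}
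\smallskip

An embedding $E:K\to\R^Q$ extends to an embedding of an open cube $\Omega\supset K$, whose normal bundle is trivial and has rank $Q-n\geq2$. After shrinking $\Omega$, a tubular neighborhood provides an open interval $I\ni0$ and a smooth embedding $\Theta:\Omega\times I\times I\to\R^Q$ with $\Theta(x,0,0)=E(x)$. Let $\Sigma_0\subset\Omega\times I$ be the boundary of a smooth convex body having a flat face that contains $K\times\{0\}$ in its relative interior. The derivative of $\Theta$ in its last variable is nowhere tangent to $\Sigma:=\Theta(\Sigma_0\times\{0\})$. We apply the compression theorem with $q=Q-1$, and restrict the resulting embedding to $K$. This gives a compressible embedding within distance $\eps$ of $E$, which belongs to $\cR$ by Lemma \ref{lm-raise}. \qed

\section{Proof of Theorem \ref{thm-one}}

Let $\cS$ be the class of continuous real functions, each defined on an interval, which on every compact subinterval are uniform limits of $\sigma$-networks of width one. This class is closed under restriction, under locally uniform limits, and under composition with affine maps on either side. In particular, it does not change if $\sigma$ is replaced by $\pm\sigma(\pm\,\cdot\,)$.

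Moreover, if $\phi,\psi\in\cS$ and $\psi\circ\phi$ is defined, then $\psi\circ\phi\in\cS$. Indeed, given a compact interval $I$, first approximate $\psi$ on $\phi(I)$ by a network. This network is continuous on all of $\R$, so it then suffices to approximate $\phi$ well enough on $I$.

The next lemma shows that it is enough to find one function which pushes the end of a half-line inwards, and is close to the identity far away.

\begin{lemma}\label{lm-push}
Assume that $\cS$ contains a function $\psi$ on $[y_*,\infty)$ with $\inf\psi>y_*$ and $\lim_{y\to\infty}(\psi(y)-y)=0$. Then, $\relu\in\cS$.
\end{lemma}

\begin{proof}
After conjugation by an increasing affine map, $y_*=0$ and $\inf\psi=1$. Then, $\phi:=\psi-1$ maps $[0,\infty)$ into itself. Let $0<\eps<1$. Choose $R\geq0$ with $|\phi(y)-(y-1)|\leq\eps$ for $y\geq R$, and let $R':=\max\{R,\max_{[0,R]}\phi\}$.

For $y\geq0$ and an integer $N\geq1$, consider the orbit $y_j:=\phi^{\circ j}(Ny)$. Since $\phi(t)\leq\max\{R',t-1+\eps\}$ for all $t\geq0$, we have
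\[
 0\leq y_N\leq\max\{R',N(y-1+\eps)\}\,.
\]
If $N(y-1-\eps)\geq R$, then by induction, $y_j\geq Ny-j(1+\eps)\geq R$ for all $j\leq N$. Hence, $y_N\geq N(y-1-\eps)-R$ in all cases, and
\[
 \big|N^{-1}\phi^{\circ N}(Ny)-(y-1)_+\big|\leq\eps+R'/N\qquad\forall y\geq0\,.
\]
Therefore, $(y-1)_+$ on $[0,\infty)$ belongs to $\cS$. By affine changes of variables, so does $\relu$ on $[-C,\infty)$, for every $C>0$.
\end{proof}

\subsection{Activation functions with a corner}
Assume that the one-sided limits of $\sigma'$ differ at some $b\in Z$. As $\eps\downarrow0$, the functions $\eps^{-1}(\sigma(b+\eps x)-\sigma(b))$ converge locally uniformly to a function that is linear on each half-line, with two different slopes. By a reflection, we place a slope of maximal modulus on the right, and we divide by it. Thus, $\cS$ contains a function
\[
 \psi(x)=\begin{cases}x\,,&x\geq0\,,\\ \theta x\,,&x\leq0\,,\end{cases}
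 \qquad\text{where }-1\leq\theta<1\,.
\]
Its infimum on $[-1,\infty)$ is $\min\{-\theta,0\}>-1$, and Lemma \ref{lm-push} applies.

\subsection{Activation functions without corners}
Otherwise, $\sigma$ is $C^1$. For $b\notin Z$ with $\sigma'(b)\neq0$, let
\[
 \sigma_b(x):=\frac{\sigma(b+x)-\sigma(b)}{\sigma'(b)}=x+\kappa_bx^2+o(x^2)\,,\qquad
 \kappa_b:=\frac{\sigma''(b)}{2\sigma'(b)}\,.
\]
Since $\sigma$ is not affine, $\sigma''\neq0$ on some open interval, and this interval contains a point $b_0$ with $\sigma'(b_0)\neq0$. Thus, $\kappa_{b_0}\neq0$.

We first show that $1/x$ on $(0,\infty)$ belongs to $\cS$, by the classical computation at a parabolic fixed point. The network $g(x):=-\kappa_{b_0}\sigma_{b_0}(-x/\kappa_{b_0})$ satisfies $g(x)=x-x^2+o(x^2)$. Hence, $0<g(x)<x$ for small $x>0$, and $1/g(x)=1/x+1+o(1)$ as $x\downarrow0$. Summing along the orbit of $x/N$, we get
\[
 N\,g^{\circ N}(x/N)\;\longrightarrow\;\frac x{1+x}=1-\frac1{1+x}
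\]
locally uniformly on $(0,\infty)$. So, $1/x$ on $(1,\infty)$ belongs to $\cS$, and by scaling, the same holds on $(0,\infty)$.

Next, we claim that after replacing $\sigma$ by $\pm\sigma(\pm\,\cdot\,)$, there are $b\notin Z$ and $r>0$ such that $\sigma'>0$ on $[b,b+r)$, and
\begin{equation}\label{eq-cross}
 \frac1{\sigma_b(r)}+\kappa_b>\frac1r\,.
\end{equation}
This is a cross-ratio inequality of the kind familiar from maps with negative Schwarzian derivative.

\noindent$\bullet$ If $\sigma'$ has no zero, we may arrange that $\sigma'>0$ and $\kappa_{b_0}>0$. Then, we take $b=b_0$ and $r=1/\kappa_{b_0}$.

\noindent$\bullet$ If $\sigma'$ has a zero, then some component of $\{\sigma'\neq0\}$ has a finite endpoint. We may therefore arrange that $\sigma'>0$ on an interval $[b_1,b_2)$ disjoint from $Z$, and that $\sigma'(b_2)=0$. On this interval, consider the positive $C^1$ function
\[
 H(b):=\frac{\sqrt{\sigma'(b)}\,(b_2-b)}{\sigma(b_2)-\sigma(b)}\,.
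\]
For $0<s<\sigma'(b_1)$, let $b$ be the largest point of $[b_1,b_2]$ with $\sigma'(b)=s$. Then, $\sigma'\leq s$ on $[b,b_2]$, so that $H(b)\geq s^{-1/2}$. Thus, $H$ is unbounded above, and there is a point $b$ at which
\[
 0<(\log H)'(b)=\kappa_b-\frac1{b_2-b}+\frac1{\sigma_b(b_2-b)}\,.
\]
This is \eqref{eq-cross} with $r=b_2-b$, and the claim is proved.

We now define
\[
 \psi(y):=\frac1{\sigma_b(1/y)}+\kappa_b\,,\qquad y\geq\frac1r\,.
\]
Since $\sigma_b>0$ on $(0,r]$, this is a composition of elements of $\cS$. It is increasing, and $\psi(1/r)>1/r$ by \eqref{eq-cross}. The expansion of $\sigma_b$ gives $\psi(y)=y+o(1)$ as $y\to\infty$. Hence, Lemma \ref{lm-push} applies.

\subsection{Conclusion of the proof}
In both cases, there are $\sigma$-networks $\phi_j$ of width one that converge to $\relu$ locally uniformly. In a ReLU network of width $Q$, we replace every activation by $\phi_j$. After merging adjacent affine maps, this is a $\sigma$-network of width $Q$. By induction on the number of layers, it converges to the given network uniformly on $K$ as $j\to\infty$. \qed

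\section{Proof of Theorem \ref{thm-width} and Corollary \ref{cor-values}}

We need to know that, except for scalar outputs, the width $w(n,m)$ lies in the range of Theorem \ref{thm-emb}. The proof of the following auxiliary bound adapts the antipodal argument of \cite{CW}.

\begin{lemma}\label{lm-lower}
We have $w(n,1)\geq n+1$, and $w(n,m)\geq n+2$ for $m\geq2$.
\end{lemma}

\begin{proof}
The sets $\cE_Q(n,m)$ increase with $Q$, and density is preserved when output coordinates are dropped. So, it suffices to show that $\cE_n(n,1)$ and $\cE_{n+1}(n,2)$ are not dense. A function in $\cE_n(n,1)$ has no critical point, and thus attains its maximum on $\partial K$. The latter property passes to uniform limits, which proves the first claim.

For the second, we replace $K$ by $[-2,2]^n$ and identify $\R^2=\C$. Write $x=z\in\C^{n/2}$ for even $n$, and $x=(z,t)\in\C^{(n-1)/2}\times\R$ for odd $n$. With $q(z):=\sum_jz_j^2$, define
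\[
 f(x):=\begin{cases}q(z)\,,&n\text{ even}\,,\\
 q(z)+(|x|^2-1)(t^2+it)\,,&n\text{ odd}\,.\end{cases}
\]
Then, $f(v)=f(-v)$ for $v\in S^{n-1}$. Moreover, the ranges of $df(v)$ and $df(-v)$ together span $\R^2$. For even $n$, this holds because $dq(z)$ is onto for $z\neq0$. For odd $n$ and $v=(z,t)$, we have
\[
 df(v)(\zeta,\theta)=dq(z)\zeta+2(z\cdot\zeta+t\theta)(t^2+it)\,,
\]
where $z\cdot\zeta$ is the real inner product. For every $\zeta$, some $\theta$ makes the second term vanish, so $df(v)$ is onto if $z\neq0$. If $z=0$, the two ranges are $\R(1+i)$ and $\R(1-i)$.

Let $D^j$ denote the closed unit ball of $\R^j$. For $(v,\xi)\in S^{n-1}\times D^2$, put $X(v,\xi):=v+\eps\,df(v)^T\xi$. Then,
\[
 \xi\cdot\big(f(X(v,\xi))-f(X(-v,-\xi))\big)
 =\eps\big(|df(v)^T\xi|^2+|df(-v)^T\xi|^2\big)+O(\eps^2)\,.
\]
We fix $\eps>0$ so small that this is positive whenever $|\xi|=1$, and that $|X(v,\xi)-v|<1$ everywhere. In particular, $X(v,\xi)$ and $X(-v,-\xi)$ are distinct points of $[-2,2]^n$.

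Suppose that $E$ is an embedding into $\R^{n+1}$ for which $\pi\circ E$ is sufficiently close to $f$. Then,
\[
 Y(v,\xi):=E(X(v,\xi))-E(X(-v,-\xi))
\]
is odd and has no zero on $S^{n-1}\times D^2$, and $\xi\cdot\pi Y(v,\xi)>0$ for $|\xi|=1$. We extend it to $D^n\times S^1$ by
\[
 Y(sv,\xi):=s\,Y(v,\xi)+(1-s)(\xi,0)\,,\qquad0\leq s\leq1\,,
\]
which preserves this inequality. We obtain a continuous odd map without zeros from the $(n+1)$-sphere $\partial(D^n\times D^2)$ to $\R^{n+1}$. This contradicts the Borsuk--Ulam theorem.
\end{proof}

\subsection{The upper bound}
Let $\sigma$ be admissible. The projection $\pi$ can be absorbed into the terminal layer. Therefore, Theorems \ref{thm-emb} and \ref{thm-one} give
\begin{equation}\label{eq-incl-1}
 \cE_Q(n,m)\subset\overline{\cN^{\relu}_Q(n,m)}\subset\overline{\cN^\sigma_Q(n,m)}
 \qquad\text{for }Q\geq\max\{n+2,m\}\,.
\end{equation}
For $m\geq2$, Lemma \ref{lm-lower} allows us to take $Q=w(n,m)$, so that $w_\sigma(n,m)\leq w(n,m)$. For $m=1$, we use the bound $w_{\relu}(n,1)\leq n+1$ of \cite{HS}. Together with Theorem \ref{thm-one} and Lemma \ref{lm-lower}, it yields $w_\sigma(n,1)\leq n+1\leq w(n,1)$.

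\subsection{The lower bound}
This part is known, \cite{Joh,Hw,CW}, and we recall the argument. Let $\sigma$ be monotone, and $Q\geq\max\{n,m\}$. By mollifying $\sigma$ and adding a small linear function, we approximate it locally uniformly by smooth functions with non-vanishing derivative. Given a network of width $Q$, we substitute these for $\sigma$, extend the terminal layer by zeros to $\R^Q$, and perturb all weight matrices to be injective. The result is an embedding into $\R^Q$ whose projection is close to the given network. Hence,
\begin{equation}\label{eq-incl-2}
 \cN^\sigma_Q(n,m)\subset\overline{\cE_Q(n,m)}\qquad\text{for }Q\geq\max\{n,m\}\,.
\end{equation}
Together with \eqref{eq-incl-1}, this proves \eqref{eq-closures}.

Assume now that $\cN^\sigma_Q(n,m)$ is dense. Then, $Q\geq m$, since otherwise any $m+1$ values of a network are affinely dependent, and this passes to limits. By \eqref{eq-incl-2}, applied at width $\max\{Q,n\}$, we have $\max\{Q,n\}\geq w(n,m)$. As $w(n,m)>n$, it follows that $Q\geq w(n,m)$. This proves Theorem \ref{thm-width}.

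\subsection{Explicit values}
The upper bound in Corollary \ref{cor-values} follows from Theorem \ref{thm-width} and \eqref{eq-w-upper}. For monotone admissible $\sigma$, we have $w_\sigma=w=w_{\relu}$, so that a lower bound for any one of these applies to all. For $m\geq2n+1$, we use $w(n,m)\geq m$. For $m=2n$, we use the result of \cite{KMP} that $w_{\relu}(n,m)\geq m+1$ if $n<m\leq2n$. For $m\leq2$, we use Lemma \ref{lm-lower}. Finally, \cite[Corollary 1.1]{CW} states that $w_{\relu}(n,m)=n+m$ if $n\in\{2,3,4,7,8\}$ and $m\leq n$. \qed

\section{Proof of Theorem \ref{thm-sharp}}

Let $Q=n+1$, and let $B$ be the open unit ball in $\R^{n+1}$. We fix a finite set $P\subset\R^{n+1}\setminus\overline B$ whose convex hull contains $B$. Attaching to $K$ the cone over $\partial K$ produces an $n$-sphere. We extend every $F\in C(K,\R^{n+1})$ to a map $\widehat F$ on this sphere by
\[
 \widehat F(x,s):=(1-s)F(x)+sF(0)\,,\qquad x\in\partial K\,,\;0\leq s\leq1\,,
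\]
where we note that $0\in\partial K$. We say that $F$ is {\em enclosing} if $F(\partial K)\subset B$, if $F(K)\cap P=\emptyset$, and if $\widehat F$ has nonzero winding number about every point of $P$. The enclosing maps form an open subset of $C(K,\R^{n+1})$.

There exists an enclosing embedding. Indeed, since $n+1\geq2$, diffeomorphisms of $\R^{n+1}$ act transitively on tuples of distinct points of any given length. Hence, there is a diffeomorphism $\Theta$ with $P\subset\Theta(B)$ and $\Theta(y_0)=0$ for some $y_0\in\partial B$. Using a large cube and stereographic projection from $y_0$, we embed $K$ into $\partial B$ such that the complementary closed disc $D$ satisfies $\Theta(D)\subset B$. Let $E$ be the composition of this embedding with $\Theta$. If we identify the cone over $\partial K$ with $D$, then $\widehat E$ and $\Theta|_{\partial B}$ differ only on $D$, which both map into the convex set $B$. They are therefore homotopic in the complement of $P$, and the winding numbers of $\widehat E$ about the points of $P$ are $\pm1$.

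By openness and Proposition \ref{prop-normal}, it remains to show that no map $T\circ\Lambda$, with $T\in\cT$ and $\Lambda$ affine, is enclosing. We use induction on the number of truncations in $T$. The image of $\widehat\Lambda$ lies in a hyperplane, so its winding numbers vanish, and $\Lambda$ is not enclosing.

For the induction step, assume that $G=T_{h,u}\circ F$ is enclosing; we show that $F$ is enclosing as well. The image of $\widehat G$ lies in $\{h\leq0\}$. A point of $\{h\geq0\}$ outside this image can be joined to infinity by a ray that avoids the image, and so has winding number zero. Hence, $P\subset\{h<0\}$, and by convexity, $B\subset\{h<0\}$. Every point that is moved by $T_{h,u}$ ends in $\{h=0\}$. Since $G(\partial K)\subset B$, it follows that $F=G$ on $\partial K$. For each $x\in K$, either $F(x)=G(x)$, or the segment between these two points lies in $\{h\geq0\}$. Thus, the linear homotopy from $\widehat G$ to $\widehat F$ avoids $P$, and $F$ is enclosing. \qed

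\begin{thebibliography}{99}

\bibitem{CE} T. Chen, P. Mu\~noz Ewald, {\em Geometric structure of Deep Learning networks and construction of global $\mathcal L^2$ minimizers}, arXiv preprint, September 2023.

\bibitem{CW} B. Chu, B. Weinkove, {\em The minimal width of neural networks and immersions of real projective space}, arXiv:2610.20229.

\bibitem{HS} B. Hanin, M. Sellke, {\em Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278.

\bibitem{Hw} G. Hwang, {\em Minimum width for deep, narrow MLP: a diffeomorphism approach}, arXiv:2308.15873.

\bibitem{Hw2} G. Hwang, {\em Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs}, Adv. Neural Inf. Process. Syst. 38 (2025), 134850--134881.

\bibitem{Joh} J. Johnson, {\em Deep, skinny neural networks are not universal approximators}, International Conference on Learning Representations, 2019.

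\bibitem{KL} P. Kidger, T. Lyons, {\em Universal approximation with deep narrow networks}, Conference on Learning Theory, 2020. arXiv:1905.08539.

\bibitem{KMP} N. Kim, C. Min, S. Park, {\em Minimum width for universal approximation using ReLU networks on compact domain}, International Conference on Learning Representations, 2024. arXiv:2309.10402.

\bibitem{LDJC} L. Li, Y. Duan, G. Ji, Y. Cai, {\em Minimum width of leaky-ReLU neural networks for uniform universal approximation}, arXiv:2305.18460.

\bibitem{PYLS} S. Park, C. Yun, J. Lee, J. Shin, {\em Minimum width for universal approximation}, International Conference on Learning Representations, 2021. arXiv:2006.08859.

\bibitem{RCG} D. Rochau, R. Chan, H. Gottschalk, {\em New advances in universal approximation with neural networks of minimal width}, arXiv:2411.08735.

\bibitem{RS} C. Rourke, B. Sanderson, {\em The compression theorem I}, Geom. Topol. 5 (2001), 399--429.

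\bibitem{SKHP} J. Shin, N. Kim, G. Hwang, S. Park, {\em Minimum width for universal approximation using squashable activation functions}, Proc. Mach. Learn. Res. 267 (2025), 55096--55121.

\bibitem{VLL} J. Vallin, K. Larsson, M. G. Larson, {\em Implicit hypersurface approximation capacity in deep ReLU networks}, arXiv:2407.03851.

\bibitem{YZZ} X.-S. Yang, Q. Zhou, X. Zhou, {\em Minimum width of deep narrow networks for universal approximation}, arXiv:2511.06837.

\bibitem{ZLZ} S. Zhang, J. Lu, H. Zhao, {\em Deep network approximation: beyond ReLU to diverse activation functions}, arXiv:2307.06555.

\end{thebibliography}

\end{document}
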